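# A short proof of sure screening for case-cohort data under a corrected signal condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Case-cohort studies measure expensive covariates only on the cases and a random subcohort. When these covariates are numerous, conditional screening ranks each by its Wald statistic in a weighted Cox model that also contains a few covariates known to matter. Zhang, Zhou, Liu and Cai (2021) stated that this procedure has the sure screening property. In this paper, we show by two counterexamples that their theorem fails for diverging thresholds, and we give a short proof of a corrected version. The correction replaces the event indicator in their signal condition by a martingale residual. We also assume bounded covariates and coefficients, a positive probability of completing follow-up, and the two bounds on the estimator that the original argument uses. The stated exponential inequality then holds for every sample size, up to the probability that those two bounds fail. The proof needs only the Cauchy–Schwarz inequality, Hoeffding's inequality and the triangle inequality for an Orlicz norm. Under a further nondegeneracy assumption, the corrected condition is also necessary for sure screening at thresholds of the stated order.

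**Keywords** Case-cohort design · Conditional screening · Martingale residual · Orlicz norm · Sure screening property · Weighted estimating equation

## 1 Introduction

When a disease is rare and exposures are costly to measure, most of the information in a cohort comes from its few cases. The case-cohort design of Prentice (1986) exploits this by collecting covariates on the cases and a random subcohort only. The resulting data are often analysed by weighted estimating equations, with sampling fractions that may be re-estimated in each risk set (Borgan et al. 2000; Kulich and Lin 2004).

If the covariates far outnumber the subjects, a screening step usually precedes model fitting. Fan and Lv (2008) introduced the sure screening property, which requires all active covariates to survive this step with probability tending to one. For censored outcomes, Zhao and Li (2012) studied marginal Cox regressions, while Gorst-Rasmussen and Scheike (2013) and Zhao and Li (2014) studied score statistics. Barut et al. (2016) proposed conditioning on covariates already known to be important, and Hong et al. (2018) carried this idea over to the Cox model. Zhang et al. (2021) extended it to case-cohort data and called their procedure CWSIS.

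The main theorem of Zhang et al. (2021) is the sure screening property of CWSIS. Its proof has a population part, based on conditional linear covariances, and a sampling part. The latter combines a linearization in the style of Lin and Wei (1989), two weak convergence lemmas and Bernstein's inequality. It leaves an $o_p(1)$ remainder with no rate.

We cannot prove that theorem exactly as published, because it is false. Its signal condition concerns the covariance between a covariate and the event indicator, and this covariance does not control the working Cox coefficient. We therefore replace the event indicator by the martingale residual of the model that contains only the conditioning covariates. The original proof asserts that the old condition implies the new one, and this is the step that fails. With the new condition, and some of the other original conditions in the form in which they are used there, we recover the full conclusion, including its exponent and range of thresholds.

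The proof is short for two reasons. First, the population part reduces to one application of the Cauchy–Schwarz inequality. Second, the error in the weighted score is bounded by an average of sub-Gaussian variables, one for each subject. Such an average is sub-Gaussian however its terms depend on each other, so neither a linearization nor a supremum over time is needed.

Several ingredients come from earlier work. The passage from the estimator to the score is that of Zhao and Li (2012), Hong et al. (2018) and Zhang et al. (2021). With no conditioning covariates, our signal condition is the score condition of Zhao and Li (2014). Our Lemma 1 is a Cox analogue of the minimum signal bound of Barut et al. (2016), and its proof is a standard argument for smooth convex functions. Gorst-Rasmussen and Scheike (2013) observed that the marginal score dominates the covariance with the event indicator when the association keeps its sign over time, and is weakened otherwise. Corollary 1 and Example 1 develop the two sides of their observation. Exponential bounds for unweighted Cox models have been obtained by martingale methods (Huang et al. 2013) and by empirical process methods (Kong and Nan 2014). We use neither.

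Section 2 describes the procedure, and Section 3 states the results. Section 4 presents the counterexamples, and Section 5 concludes. The conditions are collected in Appendix A and the proofs in Appendix B.

## 2 Conditional screening under the case-cohort design

Consider $n$ independent and identically distributed subjects, whose common law may depend on $n$. A subject has failure time $T$, censoring time $C$ and covariates $Z=(Z_1,\dots,Z_p)^{\mathsf T}$. Given $Z$, the times $T$ and $C$ are independent, and $T$ has hazard $\lambda_0(t)\exp(\alpha^{\mathsf T}Z)$. Follow-up ends at time $\tau$, so $C\le\tau$. Put
$$X=\min(T,C),\qquad \Delta=1\{T\le C\},\qquad Y(t)=1\{X\ge t\}.$$
The subcohort indicator $\xi$ is Bernoulli with fixed mean $\pi\in(0,1)$ and is independent of $(T,C,Z)$. We see $Z$ only if $\Delta=1$ or $\xi=1$. The symbol $\mathbb P_n$ denotes the average over the whole cohort.

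Let $\mathcal C$ be the conditioning set, of fixed size $q\ge0$. The set to be recovered is $\mathcal A=\{j\notin\mathcal C:\alpha_j\ne0\}$, of size $a$. For each $j\notin\mathcal C$, a working Cox model is fitted to $W_j=(Z_{\mathcal C}^{\mathsf T},Z_j)^{\mathsf T}$ with the weights
$$w(t)=\Delta+\frac{(1-\Delta)\xi}{\hat\pi(t)},\qquad \hat\pi(t)=\frac{\mathbb P_n\{(1-\Delta)\xi Y(t)\}}{\mathbb P_n\{(1-\Delta)Y(t)\}}.$$
We set $w(t)Y(t)=0$ for a noncase who is unsampled or no longer at risk, so $\hat\pi(t)$ is needed only when it is positive. For $\theta\in\mathbb R^{q+1}$, the sample and population risk-set means are
$$\hat m_j(\theta,t)=\frac{\mathbb P_n\{w(t)Y(t)e^{\theta^{\mathsf T}W_j}W_j\}}{\mathbb P_n\{w(t)Y(t)e^{\theta^{\mathsf T}W_j}\}},\qquad m_j(\theta,t)=\frac{E\{Y(t)e^{\theta^{\mathsf T}W_j}W_j\}}{E\{Y(t)e^{\theta^{\mathsf T}W_j}\}}.$$
The corresponding scores are
$$U_j(\theta)=\sum_{i=1}^n\Delta_i\{W_{ij}-\hat m_j(\theta,X_i)\},\qquad u_j(\theta)=E[\Delta\{W_j-m_j(\theta,X)\}].$$

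Write $I_j=-\partial U_j/\partial\theta^{\mathsf T}$ and $J_j=-\partial u_j/\partial\theta^{\mathsf T}$. The derivative of a risk-set mean is the covariance matrix of $W_j$ under the probabilities that define that mean. Hence, if $|Z_k|\le L_0$ for all $k$,
$$n^{-1}I_j(\theta)\text{ and }J_j(\theta)\text{ are positive semidefinite, with diagonal entries at most }L_0^2. \tag{1}$$

Let $\hat\theta_j$ and $\theta_j^0$ be the roots of $U_j$ and $u_j$, with last coordinates $\hat\beta_j$ and $\beta_j^0$. Let $\hat\sigma_j^2$ be the last diagonal entry of $I_j(\hat\theta_j)^{-1}$. For a threshold $\gamma>0$, CWSIS retains
$$\hat{\mathcal A}=\{j\notin\mathcal C:M_j\ge\gamma\},\qquad M_j=|\hat\beta_j|/\hat\sigma_j,$$
where $M_j=0$ if the ratio is undefined.

To measure the signal, consider the working model that contains $Z_{\mathcal C}$ alone. Its population coefficient $\beta_{\mathcal C,0}$ is such that the first $q$ coordinates of $u_j$ vanish at $\theta^*=(\beta_{\mathcal C,0}^{\mathsf T},0)^{\mathsf T}$. It does not depend on $j$. With $r^*=\exp(\beta_{\mathcal C,0}^{\mathsf T}Z_{\mathcal C})$, the martingale residual of this model (Therneau et al. 1990) is
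$$R=\Delta-r^*\int_0^\tau Y(t)\,d\Lambda(t),\qquad d\Lambda(t)=\frac{P(\Delta=1,\,X\in dt)}{E\{Y(t)r^*\}}.$$
Fubini's theorem gives $E(R)=0$ and $E(W_jR)=u_j(\theta^*)$. Thus, if $\mathbf e$ is the last unit vector of $\mathbb R^{q+1}$,
$$u_j(\theta^*)=g_j\mathbf e,\qquad g_j=E(Z_jR). \tag{2}$$
Let $V_j$ be the residual of $Z_j$ after least squares projection on $(1,Z_{\mathcal C})$. Since $R$ is orthogonal to $1$ and $Z_{\mathcal C}$, we also have $g_j=E(V_jR)$.

## 3 Theoretical properties

Theorem 1 of Zhang et al. (2021) asserts that, under conditions C1–C8 of Appendix A and for any $\epsilon_2>0$,
$$P(\mathcal A\subseteq\hat{\mathcal A})\ge1-2a(q+1)\exp(-c_3n^{1-2\kappa})-a\epsilon_2, \tag{3}$$
and that this probability tends to one. We take the exponent from their proof, which treats $a$ as fixed, $n$ as large, and $\gamma$ as any threshold below a constant multiple of $n^{1/2-\kappa}$.

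Their signal condition C6 is
$$\min_{j\in\mathcal A}|E(V_j\Delta)|\ge c_1n^{-\kappa}.$$
We replace it by condition C6\*,
$$\min_{j\in\mathcal A}|E(V_jR)|\ge c_1n^{-\kappa}.$$
Their argument uses condition C7 to obtain two inequalities. We write $G_j$ for the event that $\hat\theta_j$ and $\hat\sigma_j$ are defined and both inequalities hold:
$$L\|\hat\theta_j-\theta_j^0\|_2\le\|n^{-1}U_j(\theta_j^0)\|_2,\qquad \hat\sigma_j\le c_4n^{-1/2}. \tag{4}$$

The proof of sure screening rests on two lemmas.

**Lemma 1** *Under conditions C2, C3 and C5, $|\beta_j^0|\ge|g_j|/L_0^2$ for every $j\notin\mathcal C$.*

**Lemma 2** *Under conditions C2 and C3, there is $c_0>0$, depending only on $L_0$, $L_1$, $\pi$ and $y_0$, with the following property. For every $n\ge1$, $j\notin\mathcal C$, coordinate $k$, nonrandom $\theta$ with $\|\theta\|_1\le L_1$, and $x>0$,*
$$P\{|n^{-1}U_{j,k}(\theta)-u_{j,k}(\theta)|\ge x\}\le2\exp(-c_0nx^2).$$

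Lemma 2 includes the effect of estimating the weights, and it does not require the working model to be correct.

**Theorem 1** (Sure screening) *Suppose that conditions C2, C3, C5 and C6\* hold, and put*
$$G=\bigcap_{j\in\mathcal A}G_j,\qquad c_3=\frac{c_0L^2c_1^2}{4L_0^4(q+1)}.$$
*For every $n\ge1$ and every $0<\gamma\le c_1n^{1/2-\kappa}/(2c_4L_0^2)$,*
$$P(\mathcal A\subseteq\hat{\mathcal A})\ge P(G)-2a(q+1)\exp(-c_3n^{1-2\kappa}). \tag{5}$$
*If C7 also holds, then (3) holds for each $\epsilon_2>0$ and all large $n$. If in addition $\log a=o(n^{1-2\kappa})$, in particular if $a$ is fixed, then $P(\mathcal A\subseteq\hat{\mathcal A})\to1$.*

This range of $\gamma$ contains the range allowed by the original proof. Conditions C1, C4 and C8 are not used. Under some additional structure, the original signal condition suffices.

**Corollary 1** *Suppose that the following hold for each $j\in\mathcal A$:*

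1. *$E(Z_j\mid Z_{\mathcal C})$ is affine in $Z_{\mathcal C}$;*
2. *$C$ is independent of $(T,Z_j)$ given $Z_{\mathcal C}$;*
3. *$P(T>t\mid Z_{\mathcal C},Z_j)$ is monotone in $Z_j$, in a direction that does not depend on $t$ or $Z_{\mathcal C}$.*

*Then Theorem 1 holds with C6 in place of C6\*.*

The remaining results of this section are not needed for Theorem 1. They show that C7 follows from a population nondegeneracy condition C9, and that C6\* then cannot be weakened.

**Lemma 3** *Under conditions C2, C3, C5 and C9, there are positive constants $L$, $c_4$, $K$ and $c$ such that, for all $n$ and all $j\notin\mathcal C$,*
$$P(G_j)\ge1-Ke^{-cn},\qquad |\beta_j^0|\le K|g_j|.$$
*In particular, C7 holds if $\log p=o(n)$.*

**Theorem 2** (Necessity) *Under conditions C2, C3, C5 and C9,*
$$M_j=O_p(1+n^{1/2}|g_j|)$$
*along any nonrandom sequence $j=j_n\notin\mathcal C$. Consequently, if $P(\mathcal A\subseteq\hat{\mathcal A})\to1$ for $\gamma=cn^{1/2-\kappa}$, where $c>0$ and $0<\kappa<1/2$, then C6\* holds for some $c_1>0$ and all large $n$.*

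## 4 Counterexamples

In the notation of Zhang et al. (2021), $g_j=F_{1j}-F_{2j}(\beta_{\mathcal C,0},0)$ and $F_{1j}=E(V_j\Delta)$. The proof of their Lemma 1 asserts that these two terms have opposite signs, which would make C6 imply C6\*. The assertion is drawn from monotonicity in $Z_j$ with all other covariates held fixed. However, that monotonicity can be lost when the other covariates are averaged out, and a linear projection need not be a conditional expectation. The following examples illustrate these two problems in turn.

In both examples, $C\equiv\tau$ and $\log p=o(n)$. The covariates $Z_3,\dots,Z_p$ are inactive, independent, uniform on $\{-1,1\}$, and independent of $(T,Z_1,Z_2)$.

**Example 1** Let $\mathcal C=\emptyset$ and $\tau=1/4$. The pair $(Z_1,Z_2)$ equals $(-1,0)$, $(1,-1)$ or $(1,1)$ with probabilities $1/2$, $1/4$ and $1/4$. The respective hazards are the constants $\mu$, $1$ and $3$. This is a Cox model with
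$$\lambda_0=(\sqrt3\,\mu)^{1/2},\qquad \alpha_1=\tfrac12\log(\sqrt3/\mu),\qquad \alpha_2=\tfrac12\log3.$$
We take $\mu\in(\sqrt3,2)$ such that $g_1=0$; Appendix B shows that such a value exists. Then $\mathcal A=\{1,2\}$, and the law of $(T,Z_1,Z_2)$ does not depend on $n$.

**Example 2** Let $\mathcal C=\{1\}$, $\tau=1$ and $\lambda_0=1$. Let $Z_1$ be uniform on $\{-1,0,1\}$, and put $Z_2=Z_1^2-2/3$ and $(\alpha_1,\alpha_2)=(1,1/n)$. Here $\mathcal A=\{2\}$, the conditioning covariate is active, and the working model for $Z_2$ is correct.

**Proposition 1** *In both examples, conditions C1–C9 hold for every $\kappa\in(0,1/2)$ and all large $n$, but $M_j=O_p(1)$ for some $j\in\mathcal A$. Hence $P(\mathcal A\subseteq\hat{\mathcal A})\to0$ whenever $\gamma\to\infty$, and $\limsup_nP(\mathcal A\subseteq\hat{\mathcal A})<1$ for every sufficiently large fixed $\gamma$.*

The active coefficient has population value $\beta_1^0=0$ in Example 1 and $\beta_2^0=1/n$ in Example 2. The failure therefore has nothing to do with case-cohort sampling. The examples also contradict the population statements of Hong et al. (2018), namely Theorems 1 and 2 in the arXiv version.

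## 5 Conclusion

With the signal measured against the martingale residual, sure screening for CWSIS follows from two elementary lemmas and a union bound, under conditions C2, C3, C5 and C7. Some change to the published hypotheses is unavoidable. Under C9, the change made here is the least restrictive one possible for thresholds of order $n^{1/2-\kappa}$.

Three matters are not addressed. First, the proof relies on bounded covariates. Second, it assumes Bernoulli sampling of the subcohort. Third, we make no claim about ranking consistency, the second theorem of Zhang et al. (2021), which also requires control of the inactive covariates.

## Appendix A: regularity conditions

Conditions C1–C8 are those of Zhang et al. (2021), restated in our notation. All constants are positive and independent of $n$ and $j$, and $0<\kappa<1/2$.

**C1.** For each $j\notin\mathcal C$, $k\in\mathcal C\cup\{j\}$ and $l=0,1$, the difference between $\mathbb P_n\{Y(t)Z_k^le^{\theta^{\mathsf T}W_j}\}$ and its mean tends to zero in probability, uniformly over $t\le\tau$ and $\theta$ near $\theta_j^0$. These means are bounded, and for $l=0$ they are bounded away from zero.

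**C2.** $E\{Y(\tau)\}\ge y_0$, and the working baseline hazards are integrable on $[0,\tau]$.

**C3.** The covariates do not vary with time, have mean zero, and satisfy $|Z_k|\le L_0$.

**C4.** Given $Z_{\mathcal C}$, the covariates in $\mathcal A$ are independent of those outside $\mathcal A$.

**C5.** The roots $\theta_j^0$ and $\beta_{\mathcal C,0}$ exist, $\|\theta_j^0\|_1\le L_1$, and $\|\alpha\|_1\le L_1$.

**C6.** $\min_{j\in\mathcal A}|E(V_j\Delta)|\ge c_1n^{-\kappa}$.

**C7.** $P(\bigcap_{j\notin\mathcal C}G_j)\to1$, where $G_j$ is defined by (4).

**C8.** The subcohort fraction $\mathbb P_n\xi$ converges to $\pi$.

The following two conditions are ours.

**C6\*.** $\min_{j\in\mathcal A}|g_j|\ge c_1n^{-\kappa}$.

**C9.** $P(\Delta=1)\ge\nu$, and for every $j\notin\mathcal C$ the eigenvalues of $\operatorname{Var}(W_j\mid X=\tau)$ are at least $\nu$.

The original form of C6 uses $E[\operatorname{Cov}^*\{Z_j,P(\Delta=1\mid Z)\mid Z_{\mathcal C}\}]$, the expected conditional linear covariance. This equals $E(V_j\Delta)$, because $V_j$ is orthogonal to $1$ and $Z_{\mathcal C}$.

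Zhang et al. (2021) invoke C7 for the first inequality in (4) when proving their Lemma 3, and for the second when proving their Theorem 1. We include both in the condition and do not claim that one implies the other. They cannot hold for every sample, since with positive probability there are no failures and $I_j=0$. We therefore require them only with probability tending to one.

## Appendix B: lemmas and proofs

### Proof of Lemma 1

Put $d=\theta_j^0-\theta^*$ and $H=\int_0^1J_j(\theta^*+sd)\,ds$. By (2),
$$Hd=u_j(\theta^*)-u_j(\theta_j^0)=g_j\mathbf e,\qquad\text{so}\qquad d^{\mathsf T}Hd=g_j\beta_j^0. \tag{6}$$
By (1) and the Cauchy–Schwarz inequality,
$$g_j^2=(\mathbf e^{\mathsf T}Hd)^2\le(\mathbf e^{\mathsf T}H\mathbf e)(d^{\mathsf T}Hd)\le L_0^2\,|g_j|\,|\beta_j^0|.\qquad\square$$

### Proof of Lemma 2

We use the Orlicz norm $\|V\|_\psi=\inf\{s>0:E\exp(V^2/s^2)\le2\}$ (van der Vaart and Wellner 1996, Sect. 2.2). It is a norm and is monotone in $|V|$. Markov's inequality gives
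$$P(|V|\ge x)\le2\exp(-x^2/\|V\|_\psi^2). \tag{7}$$
If $V$ is the average of $n$ independent centred variables bounded in absolute value by $B$, then $P(|V|\ge x)\le2\exp\{-nx^2/(2B^2)\}$ (Hoeffding 1963). Integrating this tail yields
$$\|V\|_\psi\le B\sqrt{6/n}. \tag{8}$$

Fix $j$, $k$ and $\theta$. Write $r=e^{\theta^{\mathsf T}W_j}$, and let $\hat m(t)$ and $m(t)$ be the coordinates of the risk-set means that correspond to $Z_k$. The symbol $\lesssim$ hides constants that depend only on $L_0$, $L_1$, $\pi$ and $y_0$.

*The weights.* Put $\rho=\Delta+(1-\Delta)\xi/\pi$, so that $E(\rho\mid X,\Delta,Z)=1$. We claim that
$$\mathbb P_n\{|w(t)-\rho|Y(t)\}\le|\mathbb P_n\{(1-\rho)Y(t)\}|. \tag{9}$$
If no sampled noncase is at risk at $t$, the left side is zero. Otherwise, the differences $w_i(t)-\rho_i=(1-\Delta_i)\xi_i\{\hat\pi(t)^{-1}-\pi^{-1}\}$ share one sign, and $\mathbb P_n\{w(t)Y(t)\}=\mathbb P_nY(t)$ by the definition of $\hat\pi(t)$. So (9) holds with equality.

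*The risk-set mean.* For $l=0,1$, put $\hat s_l=\mathbb P_n\{w(t)Y(t)rZ_k^l\}$ and $s_l=E\{\rho Y(t)rZ_k^l\}$, so that $m(t)=s_1/s_0$. Whenever $\hat s_0>0$,
$$s_0\{\hat m(t)-m(t)\}=(\hat s_1-s_1)-\hat m(t)(\hat s_0-s_0).$$
Here $s_0\ge y_0e^{-L_0L_1}$ and $|\hat m(t)|\le L_0$. Using (9) to replace $w(t)$ by $\rho$ in $\hat s_0$ and $\hat s_1$, we obtain
$$|\hat m(t)-m(t)|\lesssim D(t):=\sum_f|\mathbb P_nf-Ef|. \tag{10}$$
The sum runs over the three bounded variables $f=\rho Y(t)r$, $\rho Y(t)rZ_k$ and $(1-\rho)Y(t)$, the last of which has mean zero.

*Averaging over subjects.* Condition on the data of subject $i$, which fixes $t=X_i$. Each of the three centred averages in $D(X_i)$ then consists of $n-1$ independent, centred, bounded terms and one term of order $1/n$. By (8), $\|D(X_i)\|_\psi\lesssim n^{-1/2}$ conditionally. The bound is nonrandom, so it also holds unconditionally.

A case belongs to its own risk set with weight one, so (10) applies at $t=X_i$ when $\Delta_i=1$. Therefore
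$$|n^{-1}U_{j,k}(\theta)-u_{j,k}(\theta)|\lesssim\bigl|(\mathbb P_n-E)[\Delta\{Z_k-m(X)\}]\bigr|+\frac1n\sum_{i=1}^nD(X_i).$$
By (8) and the triangle inequality, the right side has norm $\lesssim n^{-1/2}$. Now apply (7). $\square$

### Proof of Theorem 1

Put $x=c_1n^{-\kappa}/(2L_0^2)$. Suppose that $G$ occurs and some $j\in\mathcal A$ is discarded. Then $|\hat\beta_j|<\gamma\hat\sigma_j\le x$, whereas $|\beta_j^0|\ge2x$ by Lemma 1 and C6\*. By (4),
$$\|n^{-1}U_j(\theta_j^0)\|_2\ge L|\hat\beta_j-\beta_j^0|>Lx.$$
Thus some coordinate of $n^{-1}U_j(\theta_j^0)$ exceeds $Lx/\sqrt{q+1}$ in absolute value. Since $u_j(\theta_j^0)=0$, Lemma 2 bounds the probability of this by $2\exp(-c_3n^{1-2\kappa})$ for each $j$ and each coordinate. There are $a(q+1)$ such pairs, which proves (5). The other assertions follow because $P(G)\to1$ under C7. $\square$

This completes the proof of the main theorem. The remaining proofs concern its hypotheses.

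### Proof of Corollary 1

Changing the sign of $Z_j$ if necessary, assume that the function in assumption 3 is nonincreasing. By assumption 2, $E(\Delta\mid Z_{\mathcal C},Z_j)$ is then nondecreasing in $Z_j$, and $E\{Y(t)\mid Z_{\mathcal C},Z_j\}$ is nonincreasing. By assumption 1, $V_j=Z_j-E(Z_j\mid Z_{\mathcal C})$.

A variable has nonnegative covariance with any bounded nondecreasing function of itself. Applying this given $Z_{\mathcal C}$ yields $E(V_j\Delta)\ge0$ and $E\{V_jY(t)r^*\}\le0$. Hence
$$g_j=E(V_j\Delta)-\int_0^\tau E\{V_jY(t)r^*\}\,d\Lambda(t)\ge E(V_j\Delta)\ge0,$$
so C6 implies C6\*. $\square$

### Proof of Lemma 3

Let $\mathcal B$ be the closed Euclidean unit ball centred at $\theta_j^0$. On $\mathcal B$ we have $b^{-1}\le e^{\theta^{\mathsf T}W_j}\le b$, where $b=\exp\{L_0(L_1+\sqrt{q+1})\}$. Let $\mathcal S=\{i:\xi_i=1,\ X_i=\tau\}$.

Every member of $\mathcal S$ is in every risk set with weight at least one, and the weights in a risk set sum to at most $n$. Each member therefore receives probability at least $1/(nb^2)$ in the distribution that defines $\hat m_j(\theta,t)$. It follows that, for $\theta\in\mathcal B$,
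$$n^{-1}I_j(\theta)\succeq b^{-2}(\mathbb P_n\Delta)\,Q,\qquad Q=\frac1n\sum_{i\in\mathcal S}(W_{ij}-\bar W)(W_{ij}-\bar W)^{\mathsf T},$$
where $\bar W$ is the mean of $W_{ij}$ over $\mathcal S$. The same argument in the population gives
$$J_j(\theta)\succeq b^{-2}P(\Delta=1)P(X=\tau)\operatorname{Var}(W_j\mid X=\tau). \tag{11}$$

The matrix $Q$ is a function of a fixed number of averages of bounded variables, and this function is Lipschitz where $|\mathcal S|/n\ge\pi y_0/2$. Its value at their expectations is $\pi P(X=\tau)\operatorname{Var}(W_j\mid X=\tau)$. Put $L=\pi y_0\nu^2/(4b^2)$. By Hoeffding's inequality and Lemma 2, the following both hold outside an event of probability at most $Ke^{-cn}$:

- the eigenvalues of $n^{-1}I_j$ are at least $L$ throughout $\mathcal B$;
- $\|n^{-1}U_j(\theta_j^0)\|_2<L$.

In that case, for $\theta\in\mathcal B$,
$$(\theta-\theta_j^0)^{\mathsf T}n^{-1}U_j(\theta)\le\|\theta-\theta_j^0\|_2\,\|n^{-1}U_j(\theta_j^0)\|_2-L\|\theta-\theta_j^0\|_2^2. \tag{12}$$
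The right side is negative on the boundary of $\mathcal B$. By (1), $U_j$ is the gradient of a concave function, whose maximum over $\mathcal B$ must therefore be interior. This gives a root $\hat\theta_j$, which is unique because the concavity is strict on $\mathcal B$. Taking $\theta=\hat\theta_j$ in (12) gives the first inequality in (4). The second holds with $c_4=L^{-1/2}$.

Finally, let $d$ and $H$ be as in (6). If $d=0$, then $\beta_j^0=0$ and there is nothing to prove. Otherwise, a fraction $\min(1,\|d\|_2^{-1})$ of the segment from $\theta^*$ to $\theta_j^0$ lies in $\mathcal B$. By (11), the eigenvalues of $J_j$ are at least $L$ there. Hence
$$L\|d\|_2\min(\|d\|_2,1)\le d^{\mathsf T}Hd\le|g_j|\,\|d\|_2.$$
Since $|\beta_j^0|\le\min(\|d\|_2,L_1)$, we conclude that $|\beta_j^0|\le(1+L_1)|g_j|/L$. $\square$

### Proof of Theorem 2

A diagonal entry of the inverse of a positive definite matrix is at least the reciprocal of the corresponding diagonal entry. So (1) gives $\hat\sigma_j^2\ge1/(nL_0^2)$. By Lemma 3, the event $G_j$ has probability tending to one, and on it
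$$M_j\le n^{1/2}L_0|\hat\beta_j|\le n^{1/2}L_0\bigl\{K|g_j|+L^{-1}\|n^{-1}U_j(\theta_j^0)\|_2\bigr\}.$$
The last norm is $O_p(n^{-1/2})$ by Lemma 2, which proves the first assertion.

If C6\* fails for every $c_1$ at infinitely many $n$, then along a subsequence there are $j_n\in\mathcal A$ with $n^\kappa g_{j_n}\to0$. Along it, $M_{j_n}=o_p(n^{1/2-\kappa})$, so $j_n$ is discarded with probability tending to one. $\square$

### Proof of Proposition 1

*Example 1.* The groups $Z_1=-1$ and $Z_1=1$ have survival functions $S_-(t)=e^{-\mu t}$ and $S_+(t)=(e^{-t}+e^{-3t})/2$. The second group has hazard
$$h(t)=1+\frac{2}{1+e^{2t}},$$
which decreases strictly from $h(0)=2$ to $h(\tau)>1.75>\sqrt3$. Since $m_1(0,t)=(S_+-S_-)/(S_++S_-)$,
$$g_1=u_1(0)=\int_0^\tau\omega(t)\{h(t)-\mu\}\,dt,\qquad \omega=\frac{1}{1/S_++1/S_-}.$$
This expression is continuous in $\mu$, positive at $\mu=h(\tau)$, and negative at $\mu=2$. It therefore vanishes at some $\mu=h(t_0)$ with $0<t_0<\tau$. For this $\mu$ we have $\alpha_1\ne0$ and $\beta_1^0=0$.

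Both $\omega$ and $h$ are strictly decreasing, so
$$\omega(t_0)\int_0^\tau\{h(t)-\mu\}\,dt=\int_0^\tau\{\omega(t_0)-\omega(t)\}\{h(t)-h(t_0)\}\,dt<0.$$
Thus $S_+(\tau)>S_-(\tau)$, and
$$E(Z_1\Delta)=\tfrac12\{S_-(\tau)-S_+(\tau)\}<0,\qquad E(Z_2\Delta)=\tfrac14(e^{-\tau}-e^{-3\tau})>0.$$
Neither quantity depends on $n$, and $V_j=Z_j$, so C6 holds. The root $\theta_2^0$ exists and does not depend on $n$, because $u_2(\theta)$ tends to $E\{\Delta(Z_2\mp1)\}$ as $\theta\to\pm\infty$, and these limits have opposite signs.

*Example 2.* The covariates $Z_1$ and $Z_2$ are uncorrelated, so $V_2=Z_2$. Direct calculation gives
$$E(V_2\Delta)\to\tfrac19\bigl(2e^{-1}-e^{-e}-e^{-1/e}\bigr)\approx-0.0025,$$
so C6 holds for large $n$. The working model for $Z_2$ is correct, so $\theta_2^0=(1,1/n)^{\mathsf T}$.

The equation for $\beta_{\mathcal C,0}$ is given by a continuous, strictly decreasing function. This function converges pointwise to its counterpart for $\alpha_2=0$, which is strictly decreasing with root $1$. Hence $\beta_{\mathcal C,0}$ exists for large $n$ and tends to $1$. Lemma 1, applied to $j=2$, now gives $|g_2|\le L_0^2/n$.

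*The remaining conditions.* In both examples, C3, C4 and C8 hold by construction. For $j\ge3$, independence gives $g_j=0$, so $\theta_j^0=\theta^*$ by (2). Together with the roots found above, this proves C5.

The true hazards are bounded above and away from zero, uniformly in $n$, which gives C2 and a lower bound on $P(\Delta=1)$. Each $W_j$ takes at most six values, and they affinely span $\mathbb R^{q+1}$. Each value has probability bounded away from zero given $X=\tau$, so C9 holds. Lemma 3 then gives C7. Condition C1 follows from the Glivenko–Cantelli theorem, applied separately for each value of $W_j$. Its rate is distribution-free, so the dependence of the law on $n$ causes no difficulty.

Theorem 2 now gives $M_1=O_p(1)$ in Example 1 and $M_2=O_p(1)$ in Example 2. $\square$

## References

Barut E, Fan J, Verhasselt A (2016) Conditional sure independence screening. J Am Stat Assoc 111:1266–1277

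Borgan Ø, Langholz B, Samuelsen SO, Goldstein L, Pogoda J (2000) Exposure stratified case-cohort designs. Lifetime Data Anal 6:39–58

Fan J, Lv J (2008) Sure independence screening for ultrahigh dimensional feature space. J R Stat Soc B 70:849–911

Gorst-Rasmussen A, Scheike T (2013) Independent screening for single-index hazard rate models with ultrahigh dimensional features. J R Stat Soc B 75:217–245. arXiv:1105.3361

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Am Stat Assoc 58:13–30

Hong HG, Kang J, Li Y (2018) Conditional screening for ultra-high dimensional covariates with survival outcomes. Lifetime Data Anal 24:45–71. arXiv:1603.06145

Huang J, Sun T, Ying Z, Yu Y, Zhang CH (2013) Oracle inequalities for the lasso in the Cox model. Ann Stat 41:1142–1165

Kong S, Nan B (2014) Non-asymptotic oracle inequalities for the high-dimensional Cox regression via lasso. Stat Sin 24:25–42

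Kulich M, Lin DY (2004) Improving the efficiency of relative-risk estimation in case-cohort studies. J Am Stat Assoc 99:832–844

Lin DY, Wei LJ (1989) The robust inference for the Cox proportional hazards model. J Am Stat Assoc 84:1074–1078

Prentice RL (1986) A case-cohort design for epidemiologic cohort studies and disease prevention trials. Biometrika 73:1–11

Therneau TM, Grambsch PM, Fleming TR (1990) Martingale-based residuals for survival models. Biometrika 77:147–160

van der Vaart AW, Wellner JA (1996) Weak convergence and empirical processes. Springer, New York

Zhang J, Zhou H, Liu Y, Cai J (2021) Conditional screening for ultrahigh-dimensional survival data in case-cohort studies. Lifetime Data Anal. https://doi.org/10.1007/s10985-021-09531-7

Zhao SD, Li Y (2012) Principled sure independence screening for Cox models with ultra-high-dimensional covariates. J Multivar Anal 105:397–411

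Zhao SD, Li Y (2014) Score test variable screening. Biometrics 70:862–871
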